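# First-Order Updates of Generalized Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized hypertree decompositions (GHDs) of small width make constraint satisfaction problems (CSPs) tractable, but a decomposition deteriorates as its CSP is modified. We show that a good decomposition can be kept up to date indefinitely by first-order formulas with arithmetic, that is, in constant parallel time per modification with polynomially many processors. Fix $k$ and $c$. If the generalized hypertree width never exceeds $k$ and each modification is confined to $c$ vertices, we maintain a GHD of width $33k^2+18k+2$. Rank, degree and intersection size are unrestricted, and one modification may change arbitrarily many edges. We prove unconditionally that no constant width can be maintained in this way if edges of unbounded size may be inserted and deleted, already for $k=3$. Finally, we maintain a solution of a CSP of bounded width when constraints of bounded arity change arbitrarily and all other constraints are only tightened.

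## 1 Introduction

The difficulty of a constraint satisfaction problem (CSP) depends strongly on its hypergraph, whose vertices are the variables and whose edges are the constraint scopes. Given a generalized hypertree decomposition (GHD) of bounded width, a CSP can be solved in polynomial time, whatever the arity of its constraints [10]. The least width of a GHD of $H$ is denoted by $\mathit{ghw}(H)$. Deciding $\mathit{ghw}(H)\le 2$ is already NP-hard [9], although constant-factor approximations can be computed in polynomial time for fixed width [1].

CSPs often evolve through small changes. Gottlob, Lanzinger, Longo and Okulmus [8] therefore asked whether a GHD can be updated instead of recomputed. They introduced six elementary modifications, which add or delete a variable, a constraint or an equality. For five of them they showed that preserving the optimal width is intractable. They also gave a repair method that is effective in experiments, but may fall back on a full search. This leaves open whether a GHD of bounded width can be carried through an unbounded sequence of modifications by updates that are provably simple.

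More is known for graphs. Tree decompositions of bounded width can be maintained under edge updates in subpolynomial [14] and even logarithmic [13] amortized time. In database theory, the standard notion of a simple update is given by the class DynFO [15]: the new state must be definable from the old one by first-order formulas. Datta et al. [3] placed monadic second-order properties of graphs of bounded treewidth in DynFO, by a method designed to avoid updating a decomposition. Tree decompositions themselves were later maintained under polylogarithmic batches of edge changes, using $O(\log\log n)$ first-order rounds per batch. Their maintenance in DynFO was listed as open [2, Table 1]. Closest to our setting, Vortmeier and Kokkinis [17] maintain join forests and homomorphisms in DynFO for acyclic hypergraphs of bounded arity.

Unbounded arity brings a difficulty that treewidth does not have: a bag can become expensive although it does not change.

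**Example 1.1.** Take a path of binary constraints on $x_1,\dots,x_m$ and one further constraint on all $m$ variables. The single bag $\{x_1,\dots,x_m\}$ is a GHD of width 1. Now replace the variables of the large constraint by fresh ones, one at a time. Every hypergraph in this sequence has $\mathit{ghw}\le2$, but in the end the old bag needs $\lceil m/2\rceil$ edges to be covered.

We show that GHDs can nevertheless be maintained by first-order updates. The parameters $k$ and $c$ are constants throughout. Our contributions are the following.

- We maintain a GHD of width $33k^2+18k+2$ for arbitrary hypergraphs with $\mathit{ghw}\le k$, under all modifications confined to $c$ vertices (Theorem 3.2). These include adding a variable to any set of constraints, deleting a variable, merging two variables, and splitting a variable into two in any way.
- With a larger quadratic width, the promise on $\mathit{ghw}$ can be dropped if the program may refuse modifications that lead to $\mathit{ghw}>k$ (Corollary 5.4). For graphs of treewidth at most $k$ we obtain tree decompositions of width $O(k^2)$, which settles the open case in [2] (Corollary 5.5).
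- We prove, without complexity assumptions, that no constant width can be maintained by first-order updates if constraints of unbounded arity may be both added and deleted (Theorem 3.3).
- We maintain satisfiability and a solution for CSPs with $\mathit{ghw}\le k$, when constraints of bounded arity change arbitrarily and the others are only tightened (Theorem 6.1). This extends the homomorphism result of [17] from acyclic queries to queries of bounded treewidth.

These results bound the parallel time of an update. The total work is polynomial, with a degree that depends on the constants, and we do not bound the number of nodes that change.

Section 2 fixes notation, and Section 3 states the problem and the main theorems. Section 4 develops a framework of scenes, which Section 5 turns into a dynamic program. Section 6 treats solutions of CSPs, and Section 7 concludes.

## 2 Preliminaries

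### 2.1 CSPs and Hypergraphs

A *constraint* consists of a non-empty set of variables, its *scope*, and a table of assignments to the scope, its *rows*. A *solution* of a CSP is an assignment that agrees with some row of every constraint. The hypergraph of a CSP has the scopes as its edges.

All our hypergraphs have the vertex set $V=\{1,\dots,n\}$, and we regard every singleton as an edge. A hypergraph with no other edges is *trivial*. A *guard* is a subset of an edge. For a family $S$ of guards, $B(S)$ denotes their union. The hypergraph $H-Y$ arises by deleting the vertices in $Y$ from $V$ and from all edges.

Two vertices are *adjacent* if they share an edge. Paths and *components* refer to this adjacency, and components are sets of vertices. We write $N(C)$ for the set of vertices outside $C$ that have a neighbor in $C$, and $N[C]=C\cup N(C)$. A guard meets at most one component of $H-Y$.

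### 2.2 Generalized Hypertree Decompositions

A *GHD* of $H$ is a rooted tree $T$ in which each node $u$ has a *bag* $B_u$ of vertices and a *cover* $\lambda_u$ of edges, subject to three conditions:

1. Every edge is contained in a bag.
2. The nodes whose bags contain a given vertex form a subtree.
3. $B_u\subseteq B(\lambda_u)$ for all $u$.

Its *width* is $\max_u|\lambda_u|$. Our convention on singletons does not affect widths $k\ge1$. Indeed, unused variables can be dropped from all bags, and any other singleton in a cover can be replaced by a scope that contains it.

Conditions 1 and 2 have the following standard consequence.

**Fact 2.1.** *Let $P$ be a set of nodes and let $D$ be a connected set disjoint from their bags. Then all nodes whose bags meet $D$ lie in one component of $T-P$, and every vertex of $N[D]$ occurs in a bag of that component.*

A family $X$ of guards is *balanced for* a family $W$ of guards if every component of $H-B(X)$ meets at most $|W|/2$ members of $W$. Part (a) of the next lemma is due to Adler, Gottlob and Grohe [1].

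**Lemma 2.2.** *Let $\mathit{ghw}(H)\le k$.*

*(a) For every family $W$ of guards, some set of at most $k$ edges is balanced for $W$.*

*(b) For every $Y\subseteq V$ there is a set $X$ of at most $k$ edges such that $Y\subseteq B(X)$, or no component $K$ of $H-B(X)$ satisfies $Y\subseteq N[K]$.*

*Proof.* Take a GHD of width at most $k$. For (a), assign each member of $W$ to a node whose bag contains it. Choose a node $u$ such that each component of $T-u$ receives at most $|W|/2$ members. By Fact 2.1, $\lambda_u$ is balanced for $W$.

For (b), suppose that no cover $\lambda_u$ has the second property. By Fact 2.1, for every node $u$ some component of $T-u$ contains all vertices of $Y$ in its bags. Let $u$ point to its neighbor in that component. A tree has fewer edges than nodes, so two adjacent nodes $u,u'$ point to each other. Every vertex of $Y$ occurs on both sides of $uu'$. Hence $Y\subseteq B_u\subseteq B(\lambda_u)$. ∎

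### 2.3 Dynamic Programs

We work with relations over $\{1,\dots,n\}$. *Definable* means definable by a first-order formula with $\le,+,\times$ that does not depend on $n$. Such formulas correspond to uniform circuits of constant depth and polynomial size [12].

Edges, nodes and other objects are named by tuples of a fixed length. A formula can therefore quantify over sets of boundedly many objects, and select the lexicographically *first* one with a definable property. It can also define $\lceil\log_2 n\rceil$, hold a string of $O(\log n)$ bits in boundedly many variables, and access the bits of that string [12]. We assume that $n$ exceeds a suitable constant, since smaller cases can be hard-wired.

A *dynamic program* [15] stores finitely many auxiliary relations, whose initial values are definable. After each modification, it defines their new values from their old values, the old and new input, and the parameters of the modification. It *maintains* an object if that object is definable from the stored relations at all times.

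A hypergraph is stored as its incidence relation. A GHD is stored explicitly, by relations for its nodes, ancestor order, bags and covers. For constant width, suitable covers are definable from the bags, so we will only describe bags.

## 3 The GHD Maintenance Problem

### 3.1 Local Modifications

**Definition 3.1.** Hypergraphs $H$ and $H'$ *agree outside* $Z\subseteq V$ if, for every edge $e$ of either one, $e\setminus Z$ is contained in an edge of the other. A *$c$-local modification* replaces $H$ by any hypergraph that agrees with it outside a set $Z$ of at most $c$ vertices. The set $Z$ is supplied with the modification.

Among the modifications of [8], AddVar and DelVar are 1-local, however many constraints they affect. AddEq and DelEq are local when boundedly many variables are merged or created, however their occurrences are distributed. AddConstr and DelConstr are $c$-local for scopes of size at most $c$. The steps in Example 1.1 are 2-local.

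Suppose that $H$ and $H'$ agree outside $Z$. Then they have the same adjacencies on $V\setminus Z$, and a subset of $V\setminus Z$ needs equally many edges to be covered in both. In particular, deleting $Z$ from the bags of a GHD of $H$ gives a GHD of $H'-Z$ of no larger width. The two ends of a sequence of modifications agree outside the union of the supplied sets.

### 3.2 The Complexity of Maintaining GHDs

> **MaintainGHD**$(k,w,\Delta)$
>
> *Instance:* hypergraphs $H_0,H_1,\dots$, presented one at a time. Here $H_0$ is trivial, each step is a modification from $\Delta$, and $\mathit{ghw}(H_t)\le k$ for all $t$.
>
> *Output:* at each time $t$, a GHD of $H_t$ of width at most $w$.

Some loss in width is unavoidable. Any hypergraph can be built vertex by vertex without exceeding its final width. A dynamic program for $k=w=2$ and 1-local modifications would thus decide $\mathit{ghw}\le2$ in polynomial time, which implies P = NP [9]. Our main result is that a quadratic width suffices.

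**Theorem 3.2.** *For all $k,c\ge1$, a dynamic program solves MaintainGHD$(k,\,33k^2+18k+2,\,\Delta)$, where $\Delta$ is the class of $c$-local modifications.*

The proof occupies Sections 4 and 5. The locality assumption cannot simply be removed.

**Theorem 3.3.** *Let $\Delta$ consist of the insertions and deletions of single edges of arbitrary size. For no constant $w$ does a dynamic program solve MaintainGHD$(3,w,\Delta)$, even with arbitrary initial auxiliary relations.*

*Proof idea.* We hide a switching network under an edge that contains all vertices. One insertion sets the switches according to a bit string $x$, and one deletion exposes the network. Every GHD of width $w$ then reveals information about the number of ones in $x$ modulo $w+1$, which circuits of constant depth cannot obtain. Appendix A contains the full proof.

## 4 A Framework of Scenes

The method of [8] records, under the name of *scenes*, how the components that occur in one old GHD were decomposed. We keep the components of *all* small separators. This collection contains everything that is needed for its own update.

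### 4.1 The Components of All Small Separators

**Lemma 4.1.** *Let $Y_0\subseteq Y\subseteq V$, and let $Y\setminus Y_0$ be covered by a constant number $b$ of edges. Then the components of $H-Y_0$ are definable from $H$, $Y_0$, $Y$ and the components of $H-Y$.*

*Proof.* A shortest path in $H-Y_0$ has at most two vertices in any edge, and hence at most $2b$ vertices in $Y$. The rest of the path consists of at most $2b+1$ segments, each within a component of $H-Y$. A formula can guess the vertices in $Y$ and the ends of these segments. ∎

Let $\mathrm{Conn}_s(S,x,y)$ state that $S$ is a set of at most $s$ edges and that $x,y$ lie in the same component of $H-B(S)$. By Lemma 4.1, this relation lets us define the components of $H-Y$ for every definable set $Y$ that is covered by $s$ edges.

**Lemma 4.2.** *For all constants $k,c,s$, the relation $\mathrm{Conn}_s$ can be maintained under $c$-local modifications as long as $\mathit{ghw}\le k$.*

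*Proof.* We may increase $s$, so assume $s\ge2(k+c)$. The relation is definable for the trivial hypergraph. Let $H$ be changed to $H'$, with supplied set $Z$, and let $S$ be a set of at most $s$ edges of $H'$. For a set $X$ of at most $k$ edges of $H'$, put
$$Y=B(S)\cup B(X)\cup Z .$$
As $Z\subseteq Y$, the hypergraphs $H-Y$ and $H'-Y$ have the same components.

Call a set $D$ *visible* if it is disjoint from $Y$ and is a component of $H-(Y\cap B(S_0))$ for some set $S_0$ of at most $s$ edges of $H$. The visible sets are definable from the old relation $\mathrm{Conn}_s$, and each of them is a component of $H-Y$.

We claim that all components of $H-Y$ are visible if $X$ is balanced for $S$ in $H'$. Such a component $D$ lies in a component $K$ of $H'-B(X)$. Every neighbor of $D$ in $H$ lies in $Z$, in $B(X)$, or in a member of $S$ that meets $K$. These neighbors are therefore covered by a set $S_0$ of at most $c+k+s/2\le s$ edges of $H$. They all lie in $Y$, so $S_0$ witnesses that $D$ is visible.

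The program selects the first $X$ for which every vertex outside $Y$ lies in a visible set. One exists by Lemma 2.2(a) and the claim. This defines the components of $H'-Y$. Since $Y\setminus B(S)$ is covered by $k+c$ edges of $H'$, Lemma 4.1 gives the components of $H'-B(S)$. ∎

From now on $\mathrm{Conn}_s$ is stored for a sufficiently large constant $s$, and definitions may use it.

### 4.2 From Scenes to Decompositions

A family $\mathcal F$ of guards is *$\kappa$-balanced* if, for every $W\subseteq\mathcal F$ with $|W|\le2\kappa+2$, some $X\subseteq\mathcal F$ with $|X|\le\kappa$ is balanced for $W$. By Lemma 2.2(a), the family of all edges is $k$-balanced when $\mathit{ghw}(H)\le k$.

Fix a set $Z\subseteq V$ and a $\kappa$-balanced family $\mathcal F$ that contains $\{z\}$ for all $z\in Z$. We run the usual top-down recursion [1, 16] with separators from $\mathcal F$, and stop as soon as a component avoids $Z$.

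**Definition 4.3.** A *scene* is a pair $(S,C)$, where $S\subseteq\mathcal F$, $|S|\le2\kappa+1$, and $C$ is a component of $H-B(S)$. It is *initial* if $S=\emptyset$. It is *open* if $C$ meets $Z$, and *closed* otherwise.

Closed scenes have no children. For an open scene $(S,C)$, let $z=\min(C\cap Z)$ and $W=S\cup\{\{z\}\}$. Let $X$ be the first set of at most $\kappa$ members of $\mathcal F$ that is balanced for $W$. For each component $D\subseteq C$ of $H-B(W\cup X)$, the scene has the *child* $(X\cup W_D,D)$. Here $W_D$ consists of the members of $W$ that meet the component of $H-B(X)$ containing $D$.

Every child is a scene. Indeed, $|W_D|\le\kappa+1$, and a neighbor of $D$ outside $B(X)$ lies in a member of $W_D$. The child relation is definable from $H$, $Z$ and $\mathcal F$. Each step to a child removes a vertex of $Z$ from the component, so a chain of successive children contains at most $|Z|$ open scenes. A scene is *reachable* if it lies on such a chain starting at an initial scene.

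**Lemma 4.4.** *From the set of reachable scenes and a GHD $\mathcal G$ of $H-Z$ of width $w$, one can define a GHD of $H$ of width at most $\max\{3\kappa+2,\ 2\kappa+1+w\}$. If $Z=V$, then $\mathcal G$ is not needed and the width is at most $3\kappa+2$.*

*Proof.* The children of $(S,C)$ have pairwise disjoint components, each properly contained in $C$. The reachable scenes thus form a forest whose ancestor order is containment of components. We turn this forest into a decomposition.

- An open scene $(S,C)$ becomes one node with bag $N(C)\cup(C\cap B(W\cup X))$. This bag is covered by $W\cup X$, which has at most $3\kappa+2$ members.
- A closed scene $(S,C)$ becomes a copy of the tree of $\mathcal G$, in which node $u$ has the bag $N(C)\cup(B_u\cap C)$. This bag is covered by $2\kappa+1+w$ edges.

A new root with an empty bag joins the initial scenes. Nodes, bags and the ancestor order are definable.

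We show by induction from the leaves that the subtree built for $(S,C)$ has four properties. Its bags lie in $N[C]$, its root bag contains $N(C)$, every edge meeting $C$ lies in one of its bags, and it satisfies condition 2.

For a closed scene, an edge $e$ meeting $C$ lies in $N[C]$, and $e\cap C\subseteq e\setminus Z$ lies in some $B_u$. The other properties are immediate.

For an open scene, the components $D$ of the children partition $C\setminus B(W\cup X)$, and each $N(D)$ lies in the bag of $(S,C)$. An edge meeting $C$ either meets some $D$ or lies in that bag. A vertex of $D$ occurs only in the subtree for $D$. A vertex of the bag of $(S,C)$ occurs in that subtree only if it belongs to $N(D)$, and then it occurs at its root. This completes the induction. Applying the statement to the initial scenes proves the lemma. ∎

The remaining obstacle is to find the reachable scenes, since reachability is not definable in general.

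## 5 First-Order Implementation of the Framework

We apply Lemma 4.4 three times. The first two applications spread a reachability computation over several time steps, and so decompose a hypergraph that is slightly out of date. The third uses so few guards that reachability becomes definable.

### 5.1 Decomposing a Recent Hypergraph

The following device is a form of the background recomputation of Datta et al. [3]. By convention, all stored relations have their initial values at times $t<0$.

**Lemma 5.1.** *Suppose that a program maintains relations $R_t$. Let $\varphi$ be a definable operator with $\varphi(R_0)=R_0$, and let $d<n$ be a definable number. Then the relations $\varphi^i(R_{t-i})$ can be maintained simultaneously for all $0\le i\le d$.*

*Proof.* Store them as $A(i)$, with $i$ as an additional argument. Initially $A(i)=R_0$. The update sets $A'(0)=R_{t+1}$ and $A'(i+1)=\varphi(A(i))$. ∎

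Taking the identity for $\varphi$, we can keep a list of the vertices supplied with the last $d$ modifications. We pad it to length $cd$ with arbitrary vertices, and call the listed set $Z_t(d)$. Then $H_t$ and $H_{t-d}$ agree outside $Z_t(d)$. Put
$$d_1=\lceil\log_2 n\rceil,\qquad d_2=\lceil\log_2(c\,d_1)\rceil .$$

**Proposition 5.2.** *Under the assumptions of Theorem 3.2, a program can maintain at time $t$ a GHD of $H_{t-d_2}$ of width at most $5k+3$.*

*Proof.* Let $\mathcal F$ be the family of all edges and let $\kappa=k$.

First take $Z=V$. Let $R_t$ consist of $H_t$, its relation $\mathrm{Conn}_s$, and the reflexive closure of its child relation. Let $\varphi$ compose the last relation with itself and leave the others unchanged. In the trivial hypergraph no scene has a child, so $\varphi(R_0)=R_0$. Chains have at most $n\le2^{d_1}$ steps, so $\varphi^{d_1}(R_{t-d_1})$ determines the reachable scenes of $H_{t-d_1}$. Lemmas 5.1 and 4.4 give, at time $t$, a GHD of $H_{t-d_1}$ of width at most $3k+2$.

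Now take $Z=Z_t(d_1)$. Deleting $Z$ from the bags just obtained gives a GHD of $H_t-Z$. Repeat the construction with this set $Z$, and include both $Z$ and this GHD in $R_t$. Chains now have at most $cd_1\le2^{d_2}$ steps. After a delay of $d_2$ steps, Lemma 4.4 gives width at most $(2k+1)+(3k+2)$. ∎

Further repetitions would shorten the delay, but each adds $2k+1$ to the width, and no constant number of them makes the delay constant. Removing the delay requires a different argument.

### 5.2 A Small Balanced Family

We want a balanced family whose size depends only on the number of recently modified vertices. Closing a family under the choice of balanced separators does not work directly, because every new separator calls for further ones. We instead round all separators to bags of the outdated GHD.

**Lemma 5.3.** *Let $k,w$ be constants and let $\mathit{ghw}(H)\le k$. Let $Z$ be given as a list of length $\tau$, where $1\le\tau=O(\log n)$, and let $\mathcal G$ be a GHD of $H-Z$ of width at most $w$. From these data one can define a $k(2w+k)$-balanced family $\mathcal F$ that contains $\{z\}$ for all $z\in Z$ and whose members have names of $O(\tau)$ bits.*

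*Proof.* Let $T$, $B_u$ and $\lambda_u$ refer to $\mathcal G$. We regard each $\lambda_u$ as a set of edges of $H$.

*Construction.* For every $Y\subseteq Z$, let $X(Y)$ be the first set of edges with the property in Lemma 2.2(b). Thus
$$Y\subseteq N[K]\ \text{ for some component } K \text{ of } H-B(X(Y))\quad\Longrightarrow\quad Y\subseteq B(X(Y)). \tag{1}$$
Let $F=\bigcup_{Y\subseteq Z}X(Y)$. For $f\in F$, let $u(f)$ be the first node whose bag contains $f\setminus Z$. Let $P$ be the set of lowest common ancestors of pairs $u(f),u(f')$, where $f=f'$ is allowed. Put
$$U=Z\cup\bigcup_{p\in P}B_p .$$
Then $B(F)\subseteq U$. The family $\mathcal F$ consists of

- the singletons $\{z\}$ for $z\in Z$,
- the edges in $F$, and
- the sets $e\cap U$ for $e\in\lambda_p$ and $p\in P$.

All of these are guards contained in $U$.

A subset of $Z$ is named by $\tau$ bits. An edge of $F$ is named by such a subset and a number up to $k$. A guard of the third kind is named by two edges of $F$ and a number up to $w$. Hence names have $O(\tau)$ bits, and each guard is definable from its name.

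The set $P$ is closed under lowest common ancestors. As in the construction of protrusion decompositions [5], it follows that every component $T'$ of $T-P$ has at most two neighbors in $P$. Indeed, it has at most one neighbor above it, and two neighbors below it would have their lowest common ancestor in $T'$.

*Rounding one edge.* Let $f$ be any edge of $H$. If $f\subseteq U$, put $R_f=f$. Otherwise $f$ meets exactly one component $D$ of $H-U$, and we put $R_f=N(D)$. In both cases $f\cap U\subseteq R_f\subseteq U$. We claim that $R_f$ is covered by $2w+k$ members of $\mathcal F$.

Consider first $R_f\setminus Z$. Either it lies in a bag of $P$, or all its vertices occur in bags of a single component $T'$ of $T-P$. For $R_f=f$ this follows from condition 1, and for $R_f=N(D)$ it follows from Fact 2.1. Each of these vertices also occurs in a bag of $P$, because it belongs to $U\setminus Z$. If it occurs in $T'$, then by condition 2 it lies in the bag of a neighbor of $T'$. So $R_f\setminus Z$ lies in the union of at most two bags of $P$, and $2w$ guards cover it.

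Now let $Y=R_f\cap Z$. We show that $Y\subseteq B(X(Y))$, which accounts for the remaining $k$ guards. If $R_f=N(D)$, then $D$ lies in a component $K$ of $H-B(X(Y))$, because $B(X(Y))\subseteq U$. Hence $Y\subseteq N[K]$ and (1) applies. If $R_f=f$, suppose that some $y\in Y$ lies outside $B(X(Y))$. The component $K$ containing $y$ then satisfies $Y\subseteq f\subseteq N[K]$, which contradicts (1). This proves the claim.

*Rounding a separator.* Let $W\subseteq\mathcal F$. By Lemma 2.2(a), some set $X^*$ of at most $k$ edges is balanced for $W$. By the claim, there is a set $X\subseteq\mathcal F$ with $|X|\le k(2w+k)$ that covers $R_f$ for all $f\in X^*$.

Consider a path in $H-B(X)$ with both ends in $U$. Its vertices in $U$ avoid $B(X^*)$, since $B(X^*)\cap U\subseteq B(X)$. Any other vertex of the path lies in a component $D$ of $H-U$, and the path then also visits $N(D)$. Thus $N(D)\not\subseteq B(X)$, so no edge of $X^*$ meets $D$. The whole path therefore avoids $B(X^*)$.

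It follows that the vertices of $U$ in any one component of $H-B(X)$ lie in a single component of $H-B(X^*)$. All members of $W$ are contained in $U$, so $X$ is balanced for $W$. ∎

### 5.3 The Dynamic Program

*Proof of Theorem 3.2.* The program maintains $\mathrm{Conn}_s$, the list $Z=Z_t(d_2)$, and the GHD of Proposition 5.2. The list has length $\tau=cd_2=O(\log\log n)$. Deleting $Z$ from the bags gives a GHD $\mathcal G$ of $H_t-Z$ of width at most $w=5k+3$. Lemma 5.3 defines a $\kappa$-balanced family $\mathcal F$ for $H_t$, where
$$\kappa=k(2w+k)=11k^2+6k .$$

Consider the scenes for $\mathcal F$ and $Z$. An open scene $(S,C)$ is determined by the names of the at most $2\kappa+1$ guards in $S$ and by the list position of one vertex of $C\cap Z$. This takes $O(\tau)$ bits. A chain of open scenes has at most $\tau$ members, so it is described by $O(\tau^2)=O(\log n)$ bits.

A formula can quantify over such a description. It checks that the first entry is initial and, by a universal quantifier over positions, that every further entry is a child of its predecessor. A scene is reachable exactly if it is initial or is a child of the last entry of such a chain. The reachable scenes are therefore definable.

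Lemma 4.4 now defines a GHD of the current hypergraph $H_t$. Since $w\le\kappa$, its width is at most $3\kappa+2=33k^2+18k+2$. ∎

The update problem of [8] allows the answer "no" when the width has grown. The next corollary is a counterpart for sequences of modifications.

**Corollary 5.4.** *For all $k,c\ge 1$, a dynamic program maintains a GHD of width $O(k^2)$ under arbitrary $c$-local modifications, starting from the trivial hypergraph, if it may refuse a modification and keep the old hypergraph. It refuses only when the modified hypergraph has $\mathit{ghw}>k$.*

*Proof.* We keep the invariant that the family of all edges is $k$-balanced. By Lemma 4.4 with $Z=V$, this implies $\mathit{ghw}\le3k+2$. A $c$-local modification raises $\mathit{ghw}$ by at most $c$, since the supplied vertices can be added to all bags. Lemma 4.2 with parameter $3k+2+c$ therefore defines $\mathrm{Conn}_s$ for the proposed hypergraph, and a formula can test the invariant. If the test fails, then $\mathit{ghw}>k$ by Lemma 2.2(a), and we refuse. The accepted modifications are passed to the program of Theorem 3.2 with parameter $3k+2$. ∎

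**Corollary 5.5.** *For initially edgeless graphs whose treewidth stays at most $k$, a dynamic program maintains a tree decomposition of width $O(k^2)$. Each step may replace the neighborhoods of a constant number of vertices arbitrarily.*

*Proof.* Such graphs have $\mathit{ghw}\le k+1$. The steps are local because all singletons are edges. A bag covered by $w$ edges has at most $2w$ vertices. ∎

## 6 Maintaining Solutions

A GHD does not by itself give a solution in constant parallel time, since information still has to travel through the tree. However, the argument of Lemma 4.2 can carry partial solutions along with the components.

Fix $r\ge1$. A constraint is *narrow* if its scope has at most $r$ variables, and *wide* otherwise. Tables are given explicitly, with values and rows named by tuples of a fixed length. We allow two kinds of steps.

1. Insert, delete or arbitrarily replace one narrow constraint, where the replacement is again narrow.
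2. *Tighten* any one constraint. Its scope gains at most one variable, and every new row must restrict to an old row.

Steps of the first kind include binding a variable to a value, equating two variables, and retracting either. Steps of the second kind build and restrict constraints of arbitrary arity.

**Theorem 6.1.** *For all $k,r\ge1$, a dynamic program maintains satisfiability, and a solution when one exists, under these steps. The CSP initially has no constraints, and its hypergraph must have $\mathit{ghw}\le k$ at all times.*

*Proof.* The steps are $2r$-local, so Lemma 4.2 supplies all the components used below. Call the singletons and the wide scopes *basic* edges. Every edge is a union of at most $r$ basic edges.

An assignment on a set $Y$ is *admissible* if, for every wide constraint whose scope $e$ meets $Y$, it agrees on $e\cap Y$ with some row. Restrictions of admissible assignments are admissible. An assignment that is admissible after a step was also admissible before it. If $Y$ is covered by boundedly many basic edges, an admissible assignment on $Y$ can be named by a row or a value for each of them. Formulas can therefore quantify over such assignments and compare them.

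Let $b=2(k+3)r$. An *entry* consists of a set $S$ of at most $b$ basic edges, a component $C$ of $H-B(S)$, and an admissible assignment $\alpha$ on $N(C)$. For every entry we store whether $\alpha$ extends to $N[C]$ so as to satisfy all constraints whose scopes meet $C$. If it does, we also store one such extension. These relations are definable initially, and the entries with $S=\emptyset$ give the required output.

Consider a step and an entry $(S,C,\alpha)$ of the new CSP, whose hypergraph is $H'$. Let $J$ be a set of at most $2r$ basic edges of $H'$ whose union is the union of the old and new scopes of the changed constraint. By Lemma 2.2(a), we can select a set $X$ of at most $kr$ basic edges that is balanced for $S$ in $H'$. Put
$$Y=N(C)\cup\bigl(C\cap B(X\cup J)\bigr),$$
and let $D$ range over the components of $H'-B(S\cup X\cup J)$ inside $C$. These partition $C\setminus Y$, and $N(D)\subseteq Y$. We claim that $\alpha$ extends as required exactly if it has an admissible extension $\beta$ on $Y$ such that

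- (i) $\beta$ satisfies every constraint whose scope meets $C$ and lies in $Y$, and
- (ii) for each $D$, the restriction of $\beta$ to $N(D)$ extends to $N[D]$ so as to satisfy all constraints whose scopes meet $D$.

For sufficiency, note that a scope meeting $C$ either lies in $Y$, or meets some $D$ and lies in $N[D]$. The extensions in (ii) can therefore be combined. For necessity, restrict a valid extension of $\alpha$ to $Y$. The result is admissible: a wide constraint whose scope meets $C$ is satisfied, and any other wide scope meets $Y$ only in $N(C)$.

It remains to show that (ii) can be read from the old entries. Since $D$ avoids $B(J)$, the constraints meeting $D$ are unchanged. Hence $D$ is connected, and has the same neighbors, before and after the step. Let $S_D$ consist of the members of $S$ that meet the component of $H'-B(X)$ containing $D$. Then $S_D\cup X\cup J$ covers $N(D)$ and avoids $D$.

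At most one member of this family was not basic before the step, namely the new scope. That scope is a union of at most $r+1$ old basic edges. So $D$ is a component of the old hypergraph minus the union of at most
$$b/2+kr+2r+r=b$$
old basic edges. The restriction of $\beta$ to $N(D)$ was admissible before the step. It therefore belongs to an old entry, which a formula can find.

The new entry is thus definable. Its stored extension combines the first suitable $\beta$ with the extensions stored for the first matching old entries. ∎

Over a fixed schema and an unchanging database, each atom of a conjunctive query is a narrow constraint with a definable table. Theorem 6.1 therefore maintains Boolean conjunctive queries of bounded treewidth under insertions and deletions of atoms. The acyclic case is Theorem 3 of [17].

For $k\ge2$ and $r\ge3$, one cannot also allow arbitrary replacements of a wide table. Take the Boolean constraints $y_0=0$, $y_m=0$ and $y_j=y_{j-1}\oplus x_j$ for $1\le j\le m$. Add one constraint on $x_1,\dots,x_m$ with a single row. This CSP has $\mathit{ghw}\le2$. An update after replacing that row would compute its parity, which circuits of constant depth and polynomial size cannot do [6].

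## 7 Conclusion and Future Work

We have shown that, for hypergraphs of bounded $\mathit{ghw}$, first-order updates maintain a GHD of bounded width under all modifications confined to boundedly many vertices. They cannot do so under insertions and deletions of arbitrarily large edges.

We do not know whether width $O(k)$ is attainable. Our construction has linear width until Lemma 5.3, where each of $k$ edges is rounded to two bags. We also leave open the cases in which large edges may only be inserted, or only be deleted, alongside local modifications. Finally, it would be interesting to reduce the total work, and to treat fractional hypertree decompositions, whose separators need not be covered by boundedly many edges.

## A Proof of Theorem 3.3

We use the following consequence of the method of random restrictions [6, 11]. A circuit of constant depth and polynomial size on $\ell$ input bits can be made constant by fixing some inputs while leaving $\ell^{\Omega(1)}$ inputs free. By repetition, the same holds for any fixed number of such circuits simultaneously.

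Suppose that a dynamic program solves MaintainGHD$(3,w,\Delta)$. Put $m=w+1$ and let $\ell$ be large.

### A.1 The Switching Network

The hypergraph $L$ has *terminals* $a_i,b_i$ for $i\in\mathbb Z_m$. It consists of $m$ copies of a network, which share only the terminals. Each copy has vertices $y_{j,i}$ for $0\le j\le\ell$ and $i\in\mathbb Z_m$, where $y_{0,i}=a_i$ and $y_{\ell,i}=b_i$. For $1\le j\le\ell$, $i\in\mathbb Z_m$ and $\beta\in\{0,1\}$, it also has a *switch* $s_{j,i,\beta}$ and the two edges
$$\{y_{j-1,i},\,s_{j,i,\beta}\},\qquad\{s_{j,i,\beta},\,y_{j,i+\beta}\}.$$

For $x\in\{0,1\}^\ell$, let $f_x$ be the set of all switches $s_{j,i,\beta}$ with $\beta\ne x_j$, taken from all copies. Let $H_x$ be $L$ together with the edge $f_x$, and write $|x|$ for the number of ones in $x$. Then $H_x-f_x$ has one component for each $i$. It consists of $m$ internally disjoint paths from $a_i$ to $b_{i+|x|}$, one in each copy.

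We have $\mathit{ghw}(H_x)\le3$. To see this, decompose each component with root bag $\{a_i,b_{i+|x|}\}$. For each path, attach a chain of bags $\{a_i\}\cup e$, where $e$ runs through the edges of the path starting at $b_{i+|x|}$. Then join the resulting trees and add $f_x$ to all bags.

### A.2 What Every GHD Reveals

Consider any GHD of $H_x$ of width at most $w$.

**Claim 1.** *For every $i$, the terminals $a_i$ and $b_{i+|x|}$ share a bag.*

Otherwise their subtrees are disjoint. Let $pq$ be a tree edge on the path between these subtrees. The set $B_p\cap B_q$ contains neither terminal and separates them [4, Chapter 12]. It therefore meets the interior of each of the $m$ paths. Every edge of $H_x$ meets the interior of at most one of these paths. Hence $|\lambda_p|\ge m>w$, a contradiction.

**Claim 2.** *Some pair $a_i,b_j$ shares no bag.*

Every edge contains at most one terminal, so every bag contains at most $w$ terminals. If all pairs shared a bag, restricting the bags to the terminals would give a tree decomposition of $K_{m,m}$ of width less than $w$. But $K_{m,m}$ has treewidth $m$ [7].

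### A.3 The Contradiction

Let the program insert an edge containing all vertices of $L$, and then all edges of $L$. Its state is now independent of $x$. Next insert $f_x$, and then delete the edge containing all vertices. The width is 1 until the last step, and at most 3 afterwards.

Let $\Gamma_{i,j}(x)$ indicate whether $a_i$ and $b_j$ share a bag in the resulting GHD. Each incidence of $f_x$ depends on at most one bit of $x$, and only two updates depend on $x$. Each of the $m^2$ functions $\Gamma_{i,j}$ is therefore computed by a circuit of constant depth and size polynomial in $\ell$.

For large $\ell$, we can fix some bits of $x$ so that all these functions become constant and at least $m$ bits remain free. The free bits let $|x|$ take every value modulo $m$. By Claim 1, every $\Gamma_{i,j}$ is then the constant 1. This contradicts Claim 2. ∎
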